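# Square-root lasso under correlated regressors: A short proof of the error limit from three test vectors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Alrashdi and Alrasheedi described the root-mean-squared error (r.m.s.e.) of the square-root lasso, under a Gaussian design with left-sided correlation, by a min-max problem in five scalars. This paper gives a short and complete proof of their theorem. Earlier arguments solve Gordon's random auxiliary problem and then pass to the limit inside a min-max. Here the auxiliary problem is only evaluated at three test vectors. One bounds the optimal cost from above. The other two bound the cost from below by affine functions of the error norm, which rule out all errors that are too large or too small. The only tools are Gordon's inequality, the minimax theorem and the law of large numbers. The proof covers every penalty level and allows singular correlation matrices. It also establishes the uniqueness of the predicted error and corrects the order of optimization in the published formula.

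**Keywords:** square-root lasso; correlated design; Gordon's inequality; convex duality; high-dimensional statistics

**Mathematics Subject Classification:** 60G15, 62E20, 62J07

## 1. Introduction

### 1.1. Motivation

The square-root lasso (sqrt-lasso) [2] estimates a sparse vector $\theta_0\in\mathbb R^N$ from $M$ observations

$$y=A\theta_0+\sigma w \tag{1.1}$$

by solving

$$\widehat\theta\in\arg\min_{\theta\in\mathbb R^N}\ \frac{\|y-A\theta\|_2}{\sqrt M}+\frac{\gamma}{M}\|\theta\|_1 . \tag{1.2}$$

In multi-antenna communication, the rows of $A$ correspond to receive antennas and are usually correlated. For this model, Alrashdi and Alrasheedi [1, Theorem 3.1] gave a formula for the limiting r.m.s.e. and used it to tune $\gamma$. Their derivation is a long reduction of a random nonconvex problem, with several steps left to other papers. Our aim is a proof that can be checked in full in a few pages.

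### 1.2. Related works on large-dimensional error characterization

Bayati and Montanari [3] found the exact risk of the lasso by approximate message passing. A second approach starts from Gordon's comparison inequality [4, 5]. Stojnic [6] observed that convex duality supplies a matching reverse bound. Thrampoulidis, Oymak and Hassibi [7] developed this into the convex Gaussian min-max theorem (CGMT), which compares the estimator with an auxiliary optimization (AO).

Thrampoulidis, Abbasi and Hassibi [8] treated a large class of estimators with independent rows, including the sqrt-lasso. They truncate the AO, reduce it to a random scalar min-max problem, and prove that this problem converges. The same scheme is used for correlated rows in [9] and [1], and recent work [10, 11] still goes through truncation and reduction of the AO.

Our proof borrows four ideas.

- Bounding the AO from below by a choice of dual variables is part of Stojnic's method [6].
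- Miolane and Montanari [12] study the AO near an explicit soft-thresholded vector, for the ordinary lasso with independent rows.
- Posing the limiting problem in an $L^2$ space is due to Montanari, Ruan, Sohn and Yan [13] and to Celentano, Montanari and Wei [14]. Bellec and Koriyama [15] used it to prove existence and uniqueness for the equations of [8], and their paper is the closest to our Appendix A.
- Locating a convex minimizer by comparing a few values is classical; see [16, 17].

### 1.3. Summary of contributions

The simplification rests on one observation. With its dual variables frozen, the AO objective is bounded below by an *affine* function of the error norm. A line has only two coefficients, so the law of large numbers controls it on a whole half-line. Two such lines and one trial error vector are enough to locate the error.

| Step in [1] | In this paper |
|---|---|
| Confine the error to a compact set (deferred to [8]) | No a priori bound on the error is needed |
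| Reduce the random AO to five scalars, exchanging minima and maxima in a nonconvex problem | The AO is evaluated at three test vectors |
| Apply strong duality for the trust-region subproblem | Two elementary inequalities for a deterministic problem |
| Take the limit of a random min-max problem by [8, Lemma 10] | The law of large numbers for finitely many averages |
| Assert that the minimizer is unique | Uniqueness is proved |

No lemma of [1] or [8] is used. The formula printed in [1] needs a correction, which is explained in Remark 3.1.

### 1.4. Paper organization

Section 2 fixes the model, Section 3 states the theorem, and Section 4 concludes. Appendices A and B contain the deterministic and the probabilistic halves of the proof. Appendix C derives the required comparison from Gordon's inequality. Appendix D supports Remark 3.1 and is not used in the proof.

## 2. Problem setup

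### 2.1. Notations

For vectors in $\mathbb R^M$ or $\mathbb R^N$, put $\langle x,x'\rangle_N=x^\top x'/N$ and $\|x\|_N=\|x\|_2/\sqrt N$. The inner product and norm of $L^2(\pi)$ are $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|_\pi$. For a random variable $U$, write $\|U\|=(\mathbb E U^2)^{1/2}$. Soft thresholding is $\eta(x;\lambda)=\operatorname{sign}(x)(|x|-\lambda)_+$. The abbreviation w.h.p. means "with probability tending to one."

### 2.2. Modeling assumptions

The constants $\sigma,\gamma>0$ are fixed, and $M/N\to\zeta\in(0,\infty)$. Put $\lambda=\gamma/\sqrt\zeta$. The design is

$$A=N^{-1/2}\Psi^{1/2}G .$$

The entries of $G$ and $w$ are independent standard Gaussians, independent of $\theta_0$.

The matrix $\Psi$ is deterministic and positive semidefinite, with eigenvalues $q_1\ge\dots\ge q_M\ge0$. We read the finiteness requirement of [1] as $q_1\le K$ for a constant $K$. A correlation matrix has trace $M$; we need only that $\operatorname{tr}\Psi/N$ is bounded away from zero. Let

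$$\pi_N=\frac1N\sum_{j=1}^M\delta_{q_j}.$$

The signal has $S$ entries drawn independently from a law $p$ with finite second moment, and its other entries are zero. Here $S/N\to\Delta\in(0,1)$. Let $\Theta\sim\Delta p+(1-\Delta)\delta_0$ be a typical entry, and let $H\sim\mathcal N(0,1)$ be independent of $\Theta$. The proof applies unchanged if all entries are drawn independently from this mixture, as in the examples of [1].

### 2.3. Performance metric

We study $\text{r.m.s.e.}=\|\widehat\theta-\theta_0\|_N$, where $\widehat\theta$ is any solution of (1.2).

## 3. Main results

The scalar cost of [1] is

$$
\begin{aligned}
C(\alpha,t,\beta,\chi,\mu)={}&\big[(t-q_1^{-1})\beta^2+1\big]\mu+\frac1{4\mu N}\sum_{j=1}^M\frac{q_j\alpha^2+\sigma^2}{1+q_j(t-q_1^{-1})}\\
&-\frac{\alpha\chi}2+\frac{\chi\,\mathbb E\Theta^2}{2\alpha}-\frac{\chi}{2\alpha}\,\mathbb E\,\eta^2\Big(\Theta-\frac{\alpha\beta}{\chi}H;\frac{\alpha\lambda}{\chi}\Big).
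\end{aligned}\tag{3.1}
$$

**Theorem 3.1** (Limit of the r.m.s.e.). *Under the assumptions of Section 2.2, the function*

$$F_N(\alpha)=\max_{\beta\ge0}\ \sup_{\chi>0}\ \inf_{t>0,\ \mu>0}C(\alpha,t,\beta,\chi,\mu),\tag{3.2}$$

*extended to $\alpha=0$ by continuity, has a unique minimizer $\alpha_N$ on $[0,\infty)$, and*

$$\text{r.m.s.e.}-\alpha_N\xrightarrow{P}0 .$$

*If $\pi_N$ converges weakly to $\pi$, then $\alpha_N\to\alpha_\star$ and $\text{r.m.s.e.}\xrightarrow{P}\alpha_\star$. Here $\alpha_\star$ is the unique minimizer of (3.2) with $\frac1N\sum_j$ replaced by $\int d\pi$ and $q_1$ replaced by $K$.*

*Proof.* Appendix A analyzes (3.2), and Appendix B proves the convergence. $\square$

**Remark 3.1** (Order of optimization). In [1, Eq. (3.2)], the order is printed as $\min_{\alpha,t}\max_{\beta,\mu,\chi}$. This cannot be taken literally: $C\to+\infty$ as $\mu\downarrow0$, so that maximum is always infinite. The variable $\mu$ enters in [1, Eq. (A.11)] as the multiplier of a constraint in a maximization, and must therefore be minimized. The variable $t$ must also stay inside the maximum, where it stands in [1, Eq. (A.28)]; Appendix D gives an example.

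These corrections leave $C$ unchanged, and they do not alter the numerical recipe of [1], which is to solve $\nabla C=0$. Every solution of that system with positive coordinates has $\alpha=\alpha_N$ (Appendix D).

**Remark 3.2** (Scope). The cost (3.1) depends on $N$, which is why the theorem is first stated with $\alpha_N$. There is no restriction on $\gamma$, $\zeta$ or $\Delta$ beyond Section 2.2. In particular, the range of small $\gamma$ in which the estimator interpolates the data needs no separate treatment.

## 4. Conclusions and future work

The r.m.s.e. of the sqrt-lasso can be identified without solving the auxiliary problem. It suffices to build three test vectors from a deterministic convex problem and to compute a few averages.

The argument gives no rate of convergence, and it relies on the Gaussian design. We have not treated the other performance metrics of [1]. Those metrics, and correlation on both sides of the design, are natural next cases for the method.

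## References

1. A. M. Alrashdi, M. A. Alrasheedi, Square-root lasso under correlated regressors: Tight statistical analysis with a wireless communications application, *AIMS Mathematics*, 2024.
2. A. Belloni, V. Chernozhukov, L. Wang, Square-root lasso: Pivotal recovery of sparse signals via conic programming, *Biometrika*, **98** (2011), 791–806.
3. M. Bayati, A. Montanari, The LASSO risk for Gaussian matrices, *IEEE Trans. Inform. Theory*, **58** (2012), 1997–2017.
4. Y. Gordon, Some inequalities for Gaussian processes and applications, *Israel J. Math.*, **50** (1985), 265–289.
5. Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, In: *Geometric aspects of functional analysis*, Lecture Notes in Math., **1317** (1988), 84–106.
6. M. Stojnic, A framework to characterize performance of LASSO algorithms, arXiv:1303.7291.
7. C. Thrampoulidis, S. Oymak, B. Hassibi, Regularized linear regression: A precise analysis of the estimation error, In: *28th Conference on learning theory*, 2015, 1683–1709.
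8. C. Thrampoulidis, E. Abbasi, B. Hassibi, Precise error analysis of regularized $M$-estimators in high dimensions, *IEEE Trans. Inform. Theory*, **64** (2018), 5592–5628.
9. A. M. Alrashdi, H. Sifaou, A. Kammoun, M.-S. Alouini, T. Y. Al-Naffouri, Precise error analysis of the LASSO under correlated designs, arXiv:2008.13033.
10. V. Malik, B. Hassibi, Deriving approximate message passing from the convex Gaussian min-max theorem, arXiv:2606.27769.
11. R. Ghane, V. Malik, B. Hassibi, A convex Gaussian min-max theorem for matrix variables, arXiv:2612.44434.
12. L. Miolane, A. Montanari, The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning, *Ann. Statist.*, **49** (2021), 2313–2335.
13. A. Montanari, F. Ruan, Y. Sohn, J. Yan, The generalization error of max-margin linear classifiers, arXiv:1911.01544.
14. M. Celentano, A. Montanari, Y. Wei, The Lasso with general Gaussian designs with applications to hypothesis testing, *Ann. Statist.*, **51** (2023), 2194–2220.
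15. P. C. Bellec, T. Koriyama, Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators, arXiv:2312.13254.
16. N. L. Hjort, D. Pollard, Asymptotics for minimisers of convex processes, arXiv:1107.3806.
17. S. Chatterjee, A new perspective on least squares under convex constraint, *Ann. Statist.*, **42** (2014), 2340–2381.
18. I. Ekeland, R. Temam, *Convex analysis and variational problems*, North-Holland, 1976.

## A. The deterministic problem

We use the following form of the **minimax theorem** [18, Ch. VI, Proposition 2.1]. A continuous convex-concave function on a product of two nonempty, bounded, closed, convex subsets of Hilbert spaces has a saddle point.

### A.1. A primal-dual pair

Let $\pi$ be a finite measure on $[0,K]$ with $\int q\,d\pi>0$. Below, $a$ and $b$ are functions of $q$ in $L^2(\pi)$, while $U$ and $v$ are square-integrable functions of $(\Theta,H)$. Write

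$$z_\alpha(q)=\sqrt{q\alpha^2+\sigma^2},\qquad \beta_a=\|\sqrt q\,a\|_\pi,\qquad m_U=\mathbb E[HU].$$

For $\alpha\ge0$, define

$$\mathcal D(\alpha;a,v)=\langle a,z_\alpha\rangle_\pi+\lambda\mathbb E[v\Theta]-\alpha\|\lambda v-\beta_aH\|,\qquad \|a\|_\pi\le1,\ |v|\le1,$$

$$\mathcal P(\alpha;b,U)=\|z_\alpha-\sqrt q\,b\|_\pi+\sqrt K\,(\|b\|_\pi-m_U)_++\lambda\mathbb E|\Theta+U|,\qquad \|U\|\le\alpha .$$

**Lemma A.1.** *For each $\alpha\ge0$,*

$$F_\pi(\alpha):=\max_{a,v}\mathcal D(\alpha;a,v)=\min_{b,U}\mathcal P(\alpha;b,U),$$

*and the optimizers can be chosen with $a\ge0$, $\beta_a>0$ and $\|b\|_\pi\le m_U$. The function $F_\pi$ is continuous and strictly convex, and it tends to infinity. Hence it has a unique minimizer.*

*Proof. Duality.* Let

$$J(a,U)=\langle a,z_\alpha\rangle_\pi-\beta_am_U+\lambda\mathbb E|\Theta+U| .$$

Since $\mathbb E|\Theta+U|=\max_v\mathbb E[v(\Theta+U)]$, the minimax theorem gives

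$$\min_{\|U\|\le\alpha}J(a,U)=\max_v\mathcal D(\alpha;a,v).\tag{A.1}$$

If $m_U\ge0$, then $\beta_am_U=\max_{\|b\|_\pi\le m_U}\langle a,\sqrt q\,b\rangle_\pi$, and the same theorem gives

$$\max_{\|a\|_\pi\le1}J(a,U)=\min_{\|b\|_\pi\le m_U}\mathcal P(\alpha;b,U).\tag{A.2}$$

For any $z$, $b$, real $m$ and $\|a\|_\pi\le1$, split $z=(z-\sqrt q\,b)+\sqrt q\,b$ and use $\beta_a\le\sqrt K$ to get

$$\langle a,z\rangle_\pi-\beta_am\le\|z-\sqrt q\,b\|_\pi+\sqrt K\,(\|b\|_\pi-m)_+ .\tag{A.3}$$

By (A.1) and (A.3), $\mathcal D\le J\le\mathcal P$ for all admissible arguments.

On $\{\|a\|_\pi\le1\}\times\{\|U\|\le\alpha,\ m_U\ge0\}$, the function $J$ is concave in $a$ and convex in $U$. So it has a saddle point $(a^*,U^*)$. Replacing $U(\Theta,H)$ by $U(\Theta,-H)$ flips the sign of $m_U$ and preserves $\|U\|$ and $\mathbb E|\Theta+U|$. Therefore $U^*$ minimizes $J(a^*,\cdot)$ on the whole ball $\|U\|\le\alpha$. Now (A.1) and (A.2) give $v$ and $b$ with $\|b\|_\pi\le m_{U^*}$ and

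$$\mathcal D(\alpha;a^*,v)=J(a^*,U^*)=\mathcal P(\alpha;b,U^*).$$

*Positivity.* We have $a^*\ge0$, since otherwise $|a^*|$ would do strictly better. Suppose that $\beta_{a^*}=0$. Then $U^*$ minimizes $\mathbb E|\Theta+U|$ on the ball.

This forces $U^*$ to be a function of $\Theta$. Otherwise, by Jensen's inequality, $\mathbb E[U^*\mid\Theta]$ would be a minimizer of norm less than $\alpha$, and hence a global minimizer. The minimum would then be zero, giving $U^*=-\Theta$ after all. Consequently $m_{U^*}=0$ and $a^*=z_\alpha/\|z_\alpha\|_\pi$. This function has $\beta_{a^*}>0$, a contradiction.

*Shape of $F_\pi$.* The functions $\mathcal D(\cdot\,;a,v)$ are uniformly Lipschitz, so $F_\pi$ is continuous. They are strictly convex when $a\ge0$ and $\beta_a>0$. Thus $F_\pi$ is touched from below at every point by a strictly convex function, and so is strictly convex.

Finally, let $a$ be a small constant $\delta>0$, and let $\lambda v=\beta_aH-\eta(\beta_aH;\lambda)$. Then $\mathbb E[v\Theta]=0$, and

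$$F_\pi(\alpha)\ge\alpha\Big(\delta\int\sqrt q\,d\pi-\beta_a\|\eta(H;\lambda/\beta_a)\|\Big).$$

The subtracted term is $o(\delta)$, so the bracket is positive for small $\delta$. $\square$

### A.2. Identification with the scalar formula

**Lemma A.2.** *Let $\pi$ be supported in $[0,\bar q]$. In (3.1), replace $\frac1N\sum_j$ by $\int d\pi$ and $q_1$ by $\bar q$. Then the right side of (3.2) equals $F_\pi(\alpha)$ for every $\alpha>0$. In particular, $F_N=F_{\pi_N}$.*

*Proof.* Put $\nu=\mu(t-1/\bar q)$, so that $(\mu,\nu)$ ranges over $\mu>0$, $\mu+\nu\bar q>0$. The first line of (3.1) is

$$C_1=\mu+\nu\beta^2+\int\frac{z_\alpha^2}{4(\mu+\nu q)}\,d\pi .$$

For the second line, which we call $C_2$, we reverse a computation of [1]. With $\kappa=\chi/\alpha$, completing the square gives

$$\max_{|s|\le\lambda}\Big\{s\theta-\frac{(s-\beta h)^2}{2\kappa}\Big\}=\beta h\theta+\frac{\kappa\theta^2}2-\frac\kappa2\,\eta^2\Big(\theta+\frac{\beta h}\kappa;\frac\lambda\kappa\Big).$$

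Take expectations and use the symmetry of $H$. This yields

$$C_2=\max_{|v|\le1}\Big\{\lambda\mathbb E[v\Theta]-\frac{\alpha\chi}2-\frac{\alpha}{2\chi}\|\lambda v-\beta H\|^2\Big\},\tag{A.4}$$

and therefore

$$\sup_\chi C_2=\sup_{|v|\le1}\big\{\lambda\mathbb E[v\Theta]-\alpha\|\lambda v-\beta H\|\big\}.\tag{A.5}$$

Let $a,v,b,U$ be the optimizers in Lemma A.1. Integrating

$$az_\alpha\le(\mu+\nu q)a^2+\frac{z_\alpha^2}{4(\mu+\nu q)}$$

gives $C_1\ge\langle a,z_\alpha\rangle_\pi$ at $\beta=\beta_a$. At this $\beta$, we thus have $\inf C_1+\sup C_2\ge\mathcal D(\alpha;a,v)=F_\pi(\alpha)$.

Conversely, take any $\beta\ge0$. For $\mu,\nu>0$, the Cauchy–Schwarz inequality gives

$$\frac{z_\alpha^2}{\mu+\nu q}\le\frac{(z_\alpha-\sqrt q\,b)^2}{\mu}+\frac{b^2}{\nu}.$$

Optimizing $\mu$ and $\nu$ separately, we obtain $\inf C_1\le\|z_\alpha-\sqrt q\,b\|_\pi+\beta\|b\|_\pi$. By (A.5) and $\|U\|\le\alpha$, we also have $\sup C_2\le\lambda\mathbb E|\Theta+U|-\beta m_U$. Since $\|b\|_\pi\le m_U$, the sum is at most $\mathcal P(\alpha;b,U)=F_\pi(\alpha)$. $\square$

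## B. R.M.S.E. convergence analysis: Proof of Theorem 3.1

### B.1. The original and auxiliary costs

Let $Q=\operatorname{diag}(q_1,\dots,q_M)$ and $\lambda_N=\gamma\sqrt{N/M}$, so that $\lambda_N\to\lambda$. By rotation invariance of $(G,w)$, we may take $\Psi=Q$. After multiplying (1.2) by $\sqrt{M/N}$, the error $\widehat\theta-\theta_0$ minimizes

$$L(e)=\big\|N^{-1/2}Q^{1/2}Ge-\sigma w\big\|_N+f(e),\qquad f(e)=\frac{\lambda_N}N\|\theta_0+e\|_1 .$$

Let $g\in\mathbb R^M$ and $h\in\mathbb R^N$ be standard Gaussian vectors, independent of each other and of the data. The auxiliary cost is $\widetilde L(e)=\max_{\|u\|_N\le1}Y(e,u)$, where

$$Y(e,u)=\|e\|_N\langle g,Q^{1/2}u\rangle_N-\|Q^{1/2}u\|_N\langle h,e\rangle_N-\sigma\langle w,u\rangle_N+f(e).$$

For every closed set $T\subset\mathbb R^N$ and every real $c$, Gordon's inequality gives (Appendix C)

$$\mathbb P\Big(\inf_TL<c\Big)\le2\,\mathbb P\Big(\inf_T\widetilde L\le c\Big),\qquad \mathbb P\big(\inf L>c\big)\le2\,\mathbb P\big(\inf\widetilde L\ge c\big).\tag{B.1}$$

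Assume for now that $\pi_N\to\pi$ weakly. We use two laws of large numbers, both in probability.

- If $\varphi(\Theta,H)$ is integrable, then $\frac1N\sum_k\varphi(\theta_{0,k},h_k)\to\mathbb E\varphi(\Theta,H)$. This is the usual law, applied on and off the support of $\theta_0$.
- Let $X_j$ be independent with uniformly bounded variances, and let $\mathbb EX_j=\varphi(q_j)$ for a continuous $\varphi$. Then $\frac1N\sum_jX_j\to\int\varphi\,d\pi$, by Chebyshev's inequality.

### B.2. Three test vectors

Let $\alpha_\star$ be the minimizer of $F_\pi$, and fix $\epsilon>0$. Let $r$ denote either $\alpha_\star+\epsilon$ or $\alpha_\star-\epsilon$, omitting the latter if it is negative. Choose constants with

$$F_\pi(\alpha_\star)<c_1<c_2<F_\pi(r)\quad\text{for both values of } r .$$

Continuous functions are dense in $L^2(\pi)$. By Lemma A.1, we can therefore choose:

- a pair $(b,U)$ with $b$ continuous, $\|U\|\le\alpha_\star$ and $\mathcal P(\alpha_\star;b,U)<c_1$;
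- for each $r$, a pair $(a,v)$ with $a\ge0$ continuous, $\|a\|_\pi<1$, $|v|\le1$ and $\mathcal D(r;a,v)>c_2$.

**Step 1: The minimum is at most $c_1$.** Write $z=z_{\alpha_\star}$, and set

$$e_k=U(\theta_{0,k},h_k),\qquad \xi_j=\frac{\|U\|\sqrt{q_j}\,g_j-\sigma w_j}{z(q_j)} .$$

The $\xi_j$ are independent centered Gaussians of variance at most one. Hence $\|\varphi(Q)\xi\|_N\le\|\varphi\|_\pi+o_P(1)$ for every continuous $\varphi$. Also $\|e\|_N\to\|U\|$, $\langle h,e\rangle_N\to m_U$ and $f(e)\to\lambda\mathbb E|\Theta+U|$. Since $\|Q^{1/2}u\|_N\le\sqrt K$ and $\|g\|_N=O_P(1)$,

$$\widetilde L(e)=\max_{\|u\|_N\le1}\big\{\langle u,z(Q)\xi\rangle_N-m_U\|Q^{1/2}u\|_N\big\}+\lambda\mathbb E|\Theta+U|+o_P(1).$$

Inequality (A.3) holds equally for vectors, with $Q^{1/2}$ in place of $\sqrt q$. Applied with the vector $b(Q)\xi$, it bounds the maximum by

$$\|(z-\sqrt q\,b)(Q)\,\xi\|_N+\sqrt K\,\big(\|b(Q)\xi\|_N-m_U\big)_+ .$$

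Thus $\widetilde L(e)\le\mathcal P(\alpha_\star;b,U)+o_P(1)$. By the second inequality in (B.1), $\min L\le c_1$ w.h.p.

**Step 2: Errors beyond $r$ cost at least $c_2$.** Set

$$u_j=a(q_j)\,\frac{r\sqrt{q_j}\,g_j-\sigma w_j}{z_r(q_j)},\qquad s_k=\lambda_Nv(\theta_{0,k},h_k),\qquad B=\|Q^{1/2}u\|_N .$$

The fraction is a standard Gaussian, so $\|u\|_N\to\|a\|_\pi<1$ and $B\to\beta_a$. In particular, $u$ is feasible w.h.p.

We have $f(e)\ge\langle s,\theta_0+e\rangle_N$. By Cauchy–Schwarz, $Y(e,u)\ge\ell_N(\|e\|_N)$ for *every* $e\in\mathbb R^N$, where

$$\ell_N(x)=x\Big(\langle g,Q^{1/2}u\rangle_N-\|s-Bh\|_N\Big)-\sigma\langle w,u\rangle_N+\langle s,\theta_0\rangle_N .$$

The two coefficients of this line converge in probability to those of

$$\ell(x)=\Big\langle a,\frac{qrx+\sigma^2}{z_r}\Big\rangle_\pi+\lambda\mathbb E[v\Theta]-x\|\lambda v-\beta_aH\| .$$

Now $qrx+\sigma^2\le z_rz_x$, with equality at $x=r$. Therefore

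$$\ell(r)=\mathcal D(r;a,v)>c_2,\qquad \ell(\alpha_\star)\le\mathcal D(\alpha_\star;a,v)\le F_\pi(\alpha_\star)<c_2 .$$

So w.h.p. $\ell_N(r)>c_2>\ell_N(\alpha_\star)$. Being affine, $\ell_N$ is then at least $\ell_N(r)$ on the whole half-line that starts at $r$ and points away from $\alpha_\star$.

Let $T_r$ be the closed set of vectors $e$ for which $\|e\|_N$ lies on that half-line. We have shown that $\inf_{T_r}\widetilde L>c_2$ w.h.p. By the first inequality in (B.1), $\inf_{T_r}L\ge c_2$ w.h.p.

**Step 3: Conclusion.** Since $c_1<c_2$, w.h.p. no minimizer of $L$ lies in either set $T_r$. That is, $|\text{r.m.s.e.}-\alpha_\star|<\epsilon$ w.h.p.

The same test functions locate $\alpha_N$. When $\mathcal P(\alpha_\star;b,U)$ and $\mathcal D(r;a,v)$ are computed with $\pi_N$, they converge to their values under $\pi$. Moreover, $\|a\|_{\pi_N}<1$ for large $N$. Lemmas A.1 and A.2 then give

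$$F_N(\alpha_\star)<c_1<c_2<F_N(r)$$

for large $N$, and convexity yields $|\alpha_N-\alpha_\star|<\epsilon$. As $\epsilon$ is arbitrary, the theorem holds when $\pi_N$ converges.

In general, the measures $\pi_N$ live on $[0,K]$ and have bounded mass. Every subsequence thus has a further subsequence that converges weakly, and its limit satisfies $\int q\,d\pi>0$ by the trace assumption. Along it, $\text{r.m.s.e.}-\alpha_N\to0$ in probability. Hence this holds along the whole sequence. $\square$

## C. The comparison framework: Gordon's inequality

**Theorem C.1** (Gordon [4, Theorem 1.1]). *Let $(V_{ij})$ and $(W_{ij})$ be finite centered Gaussian arrays. Suppose that $\mathbb EV_{ij}V_{i'j'}\ge\mathbb EW_{ij}W_{i'j'}$ for all indices, with equality when $i=i'$. Then, for all constants $\psi_{ij}$ and $c$,*

$$\mathbb P\Big(\min_i\max_j\,(V_{ij}+\psi_{ij})<c\Big)\le\mathbb P\Big(\min_i\max_j\,(W_{ij}+\psi_{ij})<c\Big).$$

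Approximation by finite subsets extends this to continuous processes on compact index sets, with "$\le c$" on the right.

The passage to (B.1) is the standard argument behind the CGMT [5–7]. We include it to show that neither a singular $Q$ nor an unbounded $T$ causes difficulty.

Condition on $(\theta_0,w)$. Write $\tilde u=Q^{1/2}u$, and let $Z$ be an independent standard Gaussian. Consider

$$V=\tilde u^\top Ge+Z\|\tilde u\|_2\|e\|_2,\qquad W=\|e\|_2\,g^\top\tilde u-\|\tilde u\|_2\,h^\top e .$$

Between the points $(e,u)$ and $(e',u')$, the covariance of $V$ exceeds that of $W$ by

$$\big(\|e\|_2\|e'\|_2-e^\top e'\big)\big(\|\tilde u\|_2\|\tilde u'\|_2-\tilde u^\top\tilde u'\big)\ge0 .$$

This vanishes if $e=e'$ or $u=u'$. Put $\psi=f(e)-\sigma\langle w,u\rangle_N$. Then $Y=N^{-3/2}W+\psi$, and $L(e)=\max_{\|u\|_N\le1}X(e,u)$ with $X=N^{-3/2}\tilde u^\top Ge+\psi$.

For the first inequality, apply Theorem C.1 with $i=e\in T\cap\{\|e\|_N\le R\}$ and $j=u$. On the independent event $Z\le0$, which has probability $1/2$, we have $N^{-3/2}V+\psi\le X$. Letting $R\to\infty$ gives the first inequality in (B.1).

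For the second, restrict $e$ to the ball $\|e\|_N\le R$. The minimax theorem gives $\inf L\le\max_u\min_eX$. Apply Theorem C.1 to $-V$, $-W$ and $-\psi$, with $i=u$ and $j=e$, and use the event $Z\ge0$. We obtain

$$\mathbb P(\inf L>c)\le2\,\mathbb P\Big(\max_u\min_eY\ge c\Big)\le2\,\mathbb P\Big(\min_{\|e\|_N\le R}\widetilde L(e)\ge c\Big).$$

As $R\to\infty$, the last event decreases to $\{\inf\widetilde L\ge c\}$. Averaging over $(\theta_0,w)$ completes the proof of (B.1). $\square$

## D. The order of optimization: Details for Remark 3.1

**Stationary points give $\alpha_N$.** Suppose that $\nabla C=0$ at a point with positive coordinates. Use the variables $\nu$ and $\kappa$ of Lemma A.2, with $\pi=\pi_N$, and set

$$a=\frac{z_\alpha}{2(\mu+\nu q)},\qquad b=2\nu\sqrt q\,a,\qquad U=\eta\Big(\Theta+\frac{\beta H}\kappa;\frac\lambda\kappa\Big)-\Theta,\qquad \lambda v=\beta H-\kappa U .$$

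This $v$ is the maximizer in (A.4), and $v(\Theta+U)=|\Theta+U|$. Also $m_U\ge0$, because $U$ is nondecreasing in $H$. The equations in $\mu,\nu,\chi,\beta,\alpha$ read, respectively,

$$\|a\|_\pi=1,\qquad \beta_a=\beta,\qquad \|U\|=\alpha,\qquad 2\nu\beta=m_U,\qquad \partial_\alpha\mathcal D(\alpha;a,v)=0 .$$

It follows that $\|b\|_\pi=m_U$ and $z_\alpha-\sqrt q\,b=2\mu a$. Substitution gives

$$\mathcal D(\alpha;a,v)=2\mu+\lambda\mathbb E|\Theta+U|=\mathcal P(\alpha;b,U).$$

So the convex function $\mathcal D(\cdot\,;a,v)$ touches $F_N$ from below at $\alpha$, with zero slope. Hence $\alpha=\alpha_N$.

**The infimum over $t$ cannot be moved outside.** Let $\Psi=I$ and $M/N=\zeta>1$, and put $k=\sqrt{\zeta(\alpha^2+\sigma^2)}$. Then

$$\inf_\mu C_1=k\sqrt{\frac{1+(t-1)\beta^2}{t}},$$

read as $-\infty$ when the radicand is negative. By (A.5), $\sup_\chi C_2$ differs from $-\alpha\beta$ by at most $\lambda(\mathbb E|\Theta|+\alpha)$. Replace it by $-\alpha\beta$ and compare the two orders.

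- The order $\sup_\beta\inf_t$ gives $\max_{0\le\beta\le1}\beta(k-\alpha)=k-\alpha$. This is minimized at $\alpha=\sigma/\sqrt{\zeta-1}$.
- In the order $\inf_t\sup_\beta$, the supremum is finite exactly when $k^2(1-1/t)\le\alpha^2$, and it then equals $k/\sqrt t$. The result is $\sqrt{k^2-\alpha^2}$, which is minimized at $\alpha=0$.

Both functions grow linearly in $\alpha$. For small $\lambda$, the minimizers of the two exact problems are therefore close to these two distinct values. By Theorem 3.1, the first order is the one that describes the r.m.s.e.
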